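# Recoverable robust spanning trees in planar and bounded genus graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the $k$-distance recoverable robust spanning tree problem with $K$ listed cost scenarios. Kasperski, Kurpisz and Zieliński proved it weakly NP-hard in series-parallel graphs, for two scenarios and every constant $k$. We show that, for all fixed $k$ and $K$, it has a deterministic pseudopolynomial algorithm and an FPTAS in planar graphs. The same holds in graphs that have bounded genus after the deletion of a bounded number of nodes. Unless P=NP, neither the bound on $k$ nor the bound on $K$ can be dropped, even in planar graphs. The algorithm rests on a method of counting the spanning trees of such graphs by their costs and by the way they connect a fixed number of arbitrarily placed nodes. The existence of an FPTAS in general graphs remains open.

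## 1 Introduction

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes, possibly with parallel edges, and let $\Phi$ be the set of its spanning trees. Each edge $e$ has a *first stage cost* $c^1_e$ and a cost $c^S_e$ under every *scenario* $S$ from a list $\mathscr S_D=\{S_1,\dots,S_K\}$. All costs are nonnegative integers, and $C^1(A)$ and $C^S(A)$ denote their sums over $A\subseteq E$. A tree $X$ is chosen first, and at most $k$ of its edges may be exchanged once the scenario is known. Writing $\Phi^k_X=\{Y\in\Phi: |Y\setminus X|\le k\}$, we obtain the *$k$-Distance-Recoverable Robust* spanning tree problem:

$$k\text{-DIST-RR ST}:\quad OPT_{Dist}=\min_{X\in\Phi}C_{Dist}(X),\qquad C_{Dist}(X)=C^1(X)+\max_{S\in\mathscr S_D}\min_{Y\in\Phi^k_X}C^S(Y). \tag{1}$$

The model was introduced by Büsing [4] for shortest paths and was applied to spanning trees by Kasperski, Kurpisz and Zieliński [10]. They showed that (1) is weakly NP-hard in series-parallel graphs for $K=2$ and any constant $k$. They also showed that it is not approximable when $k$ and $K$ belong to the input. The case of one scenario, and hence that of interval costs, is polynomially solvable [9], also for matroids [14]. For $k=0$ we get the min-max spanning tree problem. When $K$ is fixed, it has a pseudopolynomial algorithm and a fully polynomial time approximation scheme (FPTAS) [1], because spanning trees can be counted by cost with the matrix-tree theorem [2].

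These results leave open whether the problem stays only *weakly* NP-hard when recovery is allowed. The difficulty is that an exchange is feasible only if the removed edge lies on the tree path between the ends of the added edge. So the costs of $X$ and the routes of its paths must be controlled together. Already for $k=1$ and small costs, (1) contains the problem of joining $K$ given pairs of nodes by disjoint paths of minimum total length (Proposition 5). For two pairs that problem was solved by a randomized algorithm in [3]. For every fixed number of pairs it was solved only recently, by Zhao and Xiao [20]. Their theorem concerns a single nonnegative length function, whereas in (1) several cost functions must be balanced over a whole spanning tree.

Call $G$ a *$(g,a)$-graph* if deleting at most $a$ of its nodes leaves a graph of Euler genus at most $g$. The planar graphs are the $(0,0)$-graphs. We prove the following results.

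- For fixed $g$, $a$, $k$ and $K$, problem (1) has a pseudopolynomial algorithm and an FPTAS in $(g,a)$-graphs (Theorems 2 and 3).
- If $k$ is a part of the input, then (1) is strongly NP-hard in planar graphs with two scenarios (Theorem 4).
- If $K$ is a part of the input, then for each fixed $k\ge1$ problem (1) is not approximable in series-parallel graphs unless P=NP (Theorem 5).

Thus the weak NP-hardness proved in [10] is the exact complexity of the bounded case in planar graphs. We do not settle the bounded case in general graphs.

Our main tool is a counting theorem (Theorem 1). Its proof places $2\times2$ matrices of determinant one on the edges, so that a generating function of forests records how they wind around holes in the surface. This idea is due to Kenyon [12]. Kenyon and Wilson [13] used it to compute connection probabilities of random spanning trees for certain placements of marked nodes on simple surfaces. The fact that systems of disjoint curves can be recognized by the leading terms of their trace polynomials appears in Fock and Goncharov [8]. Enumerating topological types of disjoint paths goes back to Schrijver [19], and determinants were used for terminals on one or two faces in [5]. Our contribution is an algorithm that works for every fixed number of marked nodes, in any position and with any branching pattern, and its application to (1). We prove the facts that we need about forests and trace polynomials.

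## 2 Counting spanning trees of a given shape

In this section $g$, $q$ and $d$ are constants. We are given a nonempty set $U_0$ of at most $q$ *marked* nodes such that $G-U_0$ has Euler genus at most $g$. We are also given weights $w(e)\in\{0,\dots,W\}^d$, $e\in E$, where $W\ge1$. For $A\subseteq E$ we write $y^{w(A)}=\prod_{j=1}^d y_j^{w_j(A)}$.

The *core* of a spanning tree $X$ is its smallest subtree containing $U_0$. Let $U$ consist of $U_0$ and the nodes that have degree at least three in the core. Let $B$ be the set of core edges with an end in $U$. An edge of $B$ with exactly one end in $U$ is called a *terminal edge*. The core is a union of paths with ends in $U$ and inner nodes outside $U$. Each of these paths is a single edge, or it begins and ends with two terminal edges. This defines a pairing $\pi$ of the terminal edges. We call $\sigma=(U,B,\pi)$ the *shape* of $X$.

Conversely, consider any triple $\sigma=(U,B,\pi)$ in which $U\supseteq U_0$, each edge of $B$ has an end in $U$, and $\pi$ pairs up the terminal edges of $B$. Let $T_\sigma$ be the graph on $U$ formed by the nonterminal edges of $B$ and, for each pair of $\pi$, one edge joining the ends of that pair in $U$. We say that $\sigma$ is *admissible* if $T_\sigma$ is a tree in which all nodes of $U\setminus U_0$ have degree at least three. Every shape is admissible. An admissible triple satisfies $|U|\le2q$ and $|B|\le4q$, so all such triples can be listed in polynomial time.

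Fix an admissible triple $\sigma$ and number its terminal edges $1,\dots,2p$. Let $H=G-U$ have $h$ nodes. We assume that $h\ge1$, since otherwise $B$ is the only tree of shape $\sigma$. Let $E'$ be the set of edges of $E\setminus B$ with at least one end in $H$. Those that have the other end in $U$ are called *root edges*.

For $F\subseteq E'$, a *component of $F$* is a component of the graph $(V(H),F\cap E(H))$. A terminal edge, or a root edge belonging to $F$, is *attached* to the component containing its end in $H$. We call $F$ *balanced* if each of its components is of one of the following types:

- (a) a tree with one root edge and no terminal edge attached;
- (b) a tree with two terminal edges and no root edge attached;
- (c) a graph with exactly one cycle and with no edge attached.

The components of type (b) define a pairing $\pi_F$ of the terminal edges.

**Proposition 1.** *The spanning trees of shape $\sigma$ are exactly the sets $B\cup F$, where $F\subseteq E'$ is balanced, has no component of type (c), and satisfies $\pi_F=\pi$.*

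*Proof.* Let $X$ have shape $\sigma$. An edge of $X$ with both ends in $U$ lies in the core, so $F=X\setminus B\subseteq E'$. The tree $X$ consists of its core and of trees hanging from the core. The inner nodes of a core path, together with the trees hanging from them, form a component of type (b). Each tree hanging by an edge from a node of $U$ forms a component of type (a). Hence $F$ is as required.

Conversely, for such a set $F$, the graph $B\cup F$ arises from $T_\sigma$ by subdividing edges and attaching hanging trees. It is therefore a spanning tree. All leaves of $T_\sigma$ are marked, so the core is the subdivided $T_\sigma$ and the shape is $\sigma$. □

We now draw $H$. For fixed $g$, an embedding can be found in polynomial time [16]. After adding auxiliary edges, which serve only for the drawing, we may assume that the graph is connected and that all faces are discs (see [17] for these notions). For each terminal edge, remove a small open disc, called a *hole*, from a face incident with its end $v$ in $H$. Join $v$ to the boundary of the hole by a *tail*, without creating crossings. If $p=0$, make one hole without a tail. Let $\Sigma$ be the resulting surface with boundary. The points where the tails meet the boundary are called *ports*.

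**Proposition 2.** *In polynomial time one can find $m=O(g+q)$ disjoint simple arcs $\alpha_1,\dots,\alpha_m$ with ends on the boundary of $\Sigma$, called cuts, with the following properties.*

1. *The cuts avoid all nodes and ports. They cross the edges and tails transversally, polynomially many times in total.*
2. *They divide $\Sigma$ into discs, called regions. Each region has at most three sides on cuts, and these sides belong to different cuts.*
3. *A region containing a port has only one side and contains no other port.*

*Proof.* We start with the standard forest–cotree construction [6, 7]. Regard the holes as faces and choose a spanning tree of the drawn graph. Among the dual edges that do not cross it, choose a spanning forest with exactly one hole in each component. By Euler's formula, at most $g+2p$ dual edges are left. Each of them, extended along the forest to the holes, gives an arc that crosses every edge at most twice. These arcs can be drawn disjointly, and they cut $\Sigma$ into one disc.

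Replace each arc by two close parallel copies. This creates thin regions with two sides, and all sides of the main disc now belong to different cuts. Next, separate each port from the main disc by a short cut that crosses only its tail. Finally, while the main disc has more than three sides, add a cut running close to two consecutive sides and to the part of the boundary between them. This splits off a region with three sides. The new cut has as many crossings as the two sides together, so the number of crossings around the main disc does not grow. □

A *curve system* is a finite family of disjoint simple curves in $\Sigma$ that cross the cuts transversally. It consists of closed curves and of $p$ arcs whose ends are the $2p$ ports, so it defines a pairing of the terminal edges. Every balanced set $F$ gives a curve system $\gamma(F)$. A component of type (b) contributes the path between its two tails, extended along the tails, and a component of type (c) contributes its cycle.

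We assign a polynomial in the variables $z_1,\dots,z_m$ to every curve system. For vectors $u,v$ of length two, let $\langle u,v\rangle=\det(u,v)$. Put $u_i=(1,i)^T$ for $i=0,\dots,m$, so that
$$\langle u_i,u_j\rangle=j-i\neq0\qquad\text{for } i\ne j. \tag{2}$$
For $i\in[m]$, define the matrix $N_i$ by $N_iv=\langle u_i,v\rangle u_i$. Since $N_i^2=0$, the matrices $I+z_iN_i$ and $I-z_iN_i$ are mutually inverse and have determinant one. Assign the first of them to one direction of crossing $\alpha_i$, and the second to the opposite direction.

The matrix $M(\rho)$ of an oriented curve $\rho$ is the product of the matrices of its crossings, with the first crossing on the right. Orient each arc of a curve system from its port with the smaller number. The *value* of an arc $\rho$ is $\langle M(\rho)u_0,u_0\rangle$. The value of a closed curve $\rho$ is $2-\operatorname{tr}M(\rho)$, which depends neither on the orientation nor on the starting point. Let $P(\gamma)$ be the product of the values of all curves in the system $\gamma$.

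A curve system is *normal* if each of its curves crosses some cut and no two consecutive crossings of a curve lie on the same cut. On closed curves, consecutive is meant cyclically. The *crossing vector* $\nu=(\nu_1,\dots,\nu_m)$ lists the total numbers of crossings with the cuts.

**Proposition 3.**

1. *For every curve system $\gamma$, either $\gamma$ contains a closed curve and $P(\gamma)=0$, or there is a normal system with the same polynomial, the same pairing, the same number of closed curves, and no more crossings on any cut.*
2. *The crossing vector $\nu$ of a normal system determines its pairing $\pi_\nu$, its number of closed curves, and its polynomial $P_\nu$. They can be computed in time polynomial in $\sum_i\nu_i$.*
3. *We have $P_\nu=\kappa_\nu z^\nu+R_\nu$, where $\kappa_\nu$ is a nonzero integer and all monomials of $R_\nu$ are proper divisors of $z^\nu$.*

*Proof.* The cuts divide the curves into segments, each lying in one region.

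(1) A closed curve without crossings has value zero, so suppose that there is no such curve. If the system is not normal, then some segment has both ends on the same side of its region. Together with a part of that side, it bounds a disc that contains no port. Choose an innermost such disc. No curve meets its interior, so the segment can be pushed across the cut while the curves stay simple and disjoint. This removes two consecutive crossings whose matrices are mutually inverse. The polynomial, the pairing and the number of closed curves do not change. We repeat this step until the system is normal or has a closed curve without crossings.

(2) In a normal system no segment returns to the side from which it starts. Consider a region with sides on $\alpha_i,\alpha_j,\alpha_l$. Exactly $(\nu_i+\nu_j-\nu_l)/2$ segments join the first two sides, and similarly for the other pairs of sides. The segments are disjoint, so these numbers determine which crossing points are joined. In a region with two sides the segments run in parallel. A region with one side contains a single segment, leading to its port, if it has a port, and no segment otherwise. We can therefore trace all the curves from $\nu$ and multiply their matrices. The number of variables is constant, so this takes polynomial time.

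(3) Let a curve cross $\alpha_{i_1},\dots,\alpha_{i_r}$ in this order. Every monomial of its value divides $z_{i_1}\cdots z_{i_r}$. This full monomial arises only by choosing the term $\pm z_iN_i$ in every factor. Up to sign, its coefficient is the product $\prod_{j=1}^{r-1}\langle u_{i_{j+1}},u_{i_j}\rangle$, multiplied by $\langle u_{i_1},u_0\rangle\langle u_{i_r},u_0\rangle$ for an arc and by $\langle u_{i_1},u_{i_r}\rangle$ for a closed curve. By normality and (2), no factor vanishes. Multiplying over all the curves proves the claim. □

The next step is to sum these polynomials over all balanced sets. For a pairing $\pi'$ of $[2p]$, let $\operatorname{sgn}\pi'$ be the sign of a permutation that lists its pairs, each in increasing order. The order of the pairs does not affect this sign.

**Proposition 4.** *The polynomial*
$$Z(y,z)=\sum_{F\text{ balanced}}\operatorname{sgn}(\pi_F)\,y^{w(F)}\,P(\gamma(F)) \tag{3}$$
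*can be computed in time polynomial in $|E|$ and $W$.*

*Proof.* Associate a vector $\psi_v$ of two unknowns with each node $v$ of $H$, and orient the edges of $H$ arbitrarily. We define linear forms in these $2h$ unknowns.

- An edge $e$ of $H$ leading from $v$ to $v'$ has two forms, the coordinates of $\psi_{v'}-M(e)\psi_v$.
- A root edge with end $v$ in $H$ has two forms, the coordinates of $\psi_v$.
- A terminal edge with end $v$ in $H$ has one form, $\langle u_0,M(\rho)\psi_v\rangle$, where $\rho$ is its tail oriented towards the port.

Let $F\subseteq E'$ have $h-p$ edges. Denote by $D_F$ the determinant whose rows are the $2p$ terminal forms, in their order, followed by the two forms of each edge of $F$. We claim that
$$D_F=\begin{cases}\operatorname{sgn}(\pi_F)\,P(\gamma(F))&\text{if $F$ is balanced},\\ 0&\text{otherwise.}\end{cases} \tag{4}$$

The matrix splits into blocks, one for each component of $F$, and $D_F=0$ unless all the blocks are square. Suppose that a component has $s$ nodes and $j\ge s-1$ edges, with $r$ root edges and $l$ terminal edges attached. Its block is square if and only if $2j+2r+l=2s$, that is, if and only if the component is of type (a), (b) or (c). The same count shows that every balanced set has $h-p$ edges.

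Let $F$ be balanced. Moving two adjacent rows together, or two adjacent columns together, does not change a determinant. Hence arranging the matrix into blocks contributes exactly the factor $\operatorname{sgn}\pi_F$.

In a component, choose a spanning tree and a node $v_0$. Replace the unknowns of the component by $\psi_{v_0}$ and the forms of the tree edges. This substitution is block triangular with diagonal blocks $I$ or $-M(e)$, so it has determinant one. Thus the determinant of the block equals that of its two remaining forms, taken as functions of $\psi_{v_0}$ when the forms of the tree edges vanish. In that situation each $\psi_v$ equals $\psi_{v_0}$ multiplied by the matrix of the tree path from $v_0$ to $v$.

For type (a), the resulting determinant is one. For type (c), take for $v_0$ the head of the edge outside the tree. We get $\det(I-M)=2-\operatorname{tr}M$, where $M$ is the matrix of the cycle. For type (b), let $M_1$ and $M_2$ be the matrices of the routes from $v_0$ to the two ports, in the order of their numbers. The remaining forms are $\langle M_1^{-1}u_0,\psi_{v_0}\rangle$ and $\langle M_2^{-1}u_0,\psi_{v_0}\rangle$. Their determinant is
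$$\langle M_1^{-1}u_0,M_2^{-1}u_0\rangle=\langle M_2M_1^{-1}u_0,u_0\rangle,$$
which is the value of the arc. This proves (4).

We now apply an identity known from linear matroid parity [15]. For vectors $a_j,b_j$ of length $2h$ and scalars $x_j$,
$$\operatorname{Pf}\Big(\sum_j x_j(a_jb_j^T-b_ja_j^T)\Big)=\sum_{|J|=h}\ \det(a_j,b_j: j\in J)\prod_{j\in J}x_j. \tag{5}$$
It follows by expanding the $h$th exterior power of $\sum_jx_j\,a_j\wedge b_j$. Use one pair of vectors for each $e\in E'$, namely its two forms, with $x_e=y^{w(e)}$. Add $p$ further pairs, made of the terminal forms numbered $2i-1$ and $2i$, each with a new variable $t$ as its scalar. By (4), the coefficient of $t^p$ in (5) is $Z(y,z)$.

The left-hand side of (5) is a polynomial in $d+m+1$ variables, of degree polynomial in $|E|$ and $W$. The Pfaffian of an integer matrix can be computed in polynomial time [18]. We evaluate it on an integer grid of polynomial size and interpolate. □

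**Theorem 1.** *Fix $g$, $q$ and $d$. Let $U_0$ be a nonempty set of at most $q$ nodes such that $G-U_0$ has Euler genus at most $g$, and let $w:E\to\{0,\dots,W\}^d$. For every shape $\sigma$ and every vector $b$, the number of spanning trees $X$ of shape $\sigma$ with $w(X)=b$ can be computed deterministically in time polynomial in $|E|$ and $W$.*

*Proof.* Apply Proposition 3(1) to every system $\gamma(F)$. It either discards $F$, which then has a component of type (c) and contributes zero to (3), or assigns to $F$ the crossing vector $\nu(F)$ of a normal system. This assignment is used only in the analysis. Grouping the terms of (3) gives
$$Z(y,z)=\sum_\nu \operatorname{sgn}(\pi_\nu)\,Z_\nu(y)\,P_\nu(z),\qquad Z_\nu(y)=\sum_{F:\ \nu(F)=\nu}y^{w(F)}. \tag{6}$$
The system $\gamma(F)$ uses each edge and each tail at most once, so the entries of $\nu(F)$ are polynomially bounded. Since $m$ is constant, (6) has polynomially many nonzero terms.

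Compute $Z$ by Proposition 4 and regard it as a polynomial in $z$. By Proposition 3(3), its monomials of the largest total degree are exactly the $z^\nu$ for which $\sum_i\nu_i$ is largest subject to $Z_\nu\neq0$. The coefficient of such a monomial is $\operatorname{sgn}(\pi_\nu)\kappa_\nu Z_\nu(y)$. Choose one of them, compute $\pi_\nu$ and $P_\nu$ by Proposition 3(2), read off $Z_\nu$, and subtract the corresponding term of (6). Repeating this step yields all the polynomials $Z_\nu$ in polynomial time.

Add up the $Z_\nu$ over those $\nu$ whose system has the pairing $\pi$ and no closed curve, and multiply the sum by $y^{w(B)}$. By Propositions 1 and 3(1), the result is the sum of $y^{w(X)}$ over the spanning trees $X$ of shape $\sigma$. The required number is the coefficient of $y^b$. □

## 3 $k$-Dist-RR Spanning tree problem with bounded $k$ and $K$

In this section we use Theorem 1 to construct algorithms for (1). We begin with an exact one.

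**Theorem 2.** *For fixed $g$, $a$, $k$ and $K$, the $k$-DIST-RR ST problem in $(g,a)$-graphs can be solved deterministically in time polynomial in $|E|$ and in the largest cost.*

*Proof.* By enumeration and [16], find a set $R$ of at most $a$ nodes such that $G-R$ has Euler genus at most $g$. A *plan* is a list of pairs of edge sets $(D_j,A_j)$, $j\in[K]$, with $|D_j|=|A_j|\le k$. There are polynomially many plans. A spanning tree $X$ *accepts* a plan if, for every $j$, we have $D_j\subseteq X$, $A_j\cap X=\emptyset$ and $(X\setminus D_j)\cup A_j\in\Phi$.

Put $w_j(e)=c^1_e+c^{S_j}_e$ for $j\in[K]$. By (1), $C_{Dist}(X)$ is the minimum of
$$\max_{j\in[K]}\big\{w_j(X)-C^{S_j}(D_j)+C^{S_j}(A_j)\big\} \tag{7}$$
over the plans accepted by $X$.

For a given plan, let $U_0$ consist of $R$, the ends of all edges in the plan, and one arbitrary node. Then $|U_0|\le a+4kK+1$. Whether $X$ accepts the plan depends only on its shape $\sigma=(U,B,\pi)$. Indeed, an edge with both ends in $U_0$ belongs to $X$ if and only if it belongs to $B$. Moreover, if $D_j\subseteq B$ and $A_j\cap B=\emptyset$, then $(X\setminus D_j)\cup A_j$ arises from $(T_\sigma\setminus D_j)\cup A_j$ by subdividing edges and attaching hanging trees. So one of these graphs is a tree if and only if the other is.

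For every plan and every shape accepting it, Theorem 1 with $d=K$ lists the attainable vectors $w(X)$. Choose the plan, the shape and the vector that minimize (7). This gives $OPT_{Dist}$.

To find a tree, examine the edges outside $B$ one by one. Delete an edge whenever a tree with the chosen shape and vector still exists without it, which is again tested by Theorem 1. At the end such a tree exists and must contain every remaining edge. Hence the remaining edges form an optimal tree. □

**Theorem 3.** *For fixed $g$, $a$, $k$ and $K$, the $k$-DIST-RR ST problem in $(g,a)$-graphs admits a deterministic FPTAS.*

*Proof.* Let $0<\varepsilon\le1$. First replace all positive costs by one and apply Theorem 2. This finds a solution of cost zero if there is one, so assume that $OPT_{Dist}>0$.

Consider an optimal tree together with its optimal recoveries. Let $\theta$ be the largest single cost that they incur, in the first stage or under any scenario. Then $\theta\le OPT_{Dist}\le2n\theta$. We try every positive cost in the input as $\theta$. Put $\delta=\varepsilon\theta/(2n)$, replace each cost $c$ by
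$$\hat c=\big\lceil \min\{c,5n\theta\}/\delta\big\rceil=O(n^2/\varepsilon),$$
and find an optimal tree $\hat X$ of the rounded instance by Theorem 2.

For the correct $\theta$, the rounded objective function satisfies
$$\delta\,\hat C_{Dist}(\hat X)\le OPT_{Dist}+2n\delta\le(1+\varepsilon)OPT_{Dist}\le4n\theta.$$
Therefore neither $\hat X$ nor its optimal recoveries in the rounded instance incur a cost that was truncated. Every cost $c$ that they incur is thus at most $\delta\hat c$, which gives $C_{Dist}(\hat X)\le(1+\varepsilon)OPT_{Dist}$. Since $k$ is fixed, $C_{Dist}$ can be evaluated in polynomial time, and we return the best tree found. □

The following reduction shows what an extension of these theorems to all graphs would have to include.

**Proposition 5.** *The problem of joining $K$ disjoint pairs of nodes $(s_i,t_i)$ by node-disjoint paths with the fewest edges in total reduces in polynomial time to $1$-DIST-RR ST with $K$ scenarios. The reduction adds one node to the graph and uses polynomially bounded costs.*

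*Proof.* Let the given graph have $n$ nodes, and let $L$ be its number of edges plus one. Join a new node $r$ to all nodes, and put $e_i=\{r,s_i\}$ and $f_i=\{r,t_i\}$. The first stage cost is $0$ for each $e_i$, $2L$ for each $f_i$, $L$ for the other new edges, and $L+1$ for the old edges. Under $S_i$, edge $e_i$ costs $2L$, edge $f_i$ costs $0$, and all other edges cost $L$.

Let a spanning tree $X$ contain $\ell$ old edges. Suppose that it contains every $e_i$ and no $f_i$, and that each exchange of $e_i$ for $f_i$ is feasible. Then $C_{Dist}(X)=(2n-K-1)L+\ell$. In every other case $C_{Dist}(X)\ge(2n-K)L$.

In the first case the nodes $s_i$ lie in different components of $X-r$, and each $t_i$ lies in the component of $s_i$. So $X$ contains the required paths, with at most $\ell$ edges in total. Conversely, such paths extend to a tree of the first kind by adding the edges $e_i$ and joining all unused nodes to $r$. □

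## 4 $k$-Dist-RR Spanning tree problem with unbounded $k$ or $K$

In this section we show that Theorems 2 and 3 need both bounds, even in planar graphs. We first let the recovery parameter grow.

**Theorem 4.** *If $k$ is a part of the input, then $k$-DIST-RR ST is NP-hard in planar graphs with two scenarios and all costs in $\{0,1,2,3\}$. Hence it has neither a pseudopolynomial algorithm nor an FPTAS in this case, unless P=NP.*

*Proof.* Take an instance of 3-SAT in which every clause has three different variables. Reserve a column of the plane for each variable and a row for each clause. For each occurrence $o$ of a variable in a clause, draw a vertical path $a_o,v_o,b_o$, from top to bottom, where the column meets the row. The edge $\{v_o,a_o\}$ stands for the value *true* and the edge $\{v_o,b_o\}$ for *false*. Let $Q$ be the set of all these edges.

In a column with occurrences $o_1,\dots,o_r$, listed from the top, add the following *red* edges:

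- $\{b_{o_j},a_{o_{j+1}}\}$ for $j<r$, drawn vertically;
- $\{b_{o_r},a_{o_1}\}$, drawn on the left;
- $\{v_{o_j},v_{o_{j+1}}\}$ for $j<r$, drawn on the right.

In each row, take the three edges of $Q$ that falsify the literals of the clause, and join them into a cycle of length six by three *blue* edges. Two blue edges lead from the lower end of one falsifying edge to the upper end of the next. The third closes the cycle by passing above the three paths, within the row.

Every crossing in this drawing is between a red and a blue edge. Replace each crossing by a node, and subdivide the colored edges so that no two nodes $v_o$ are adjacent. The pieces keep their colors. Add uncolored edges between consecutive neighbors of each $v_o$, and then between components. We obtain a connected planar graph that stays connected when all the nodes $v_o$ are deleted. Take a spanning tree of the graph without the nodes $v_o$, and add a parallel copy of each of its edges. Let $T$ be the set of these copies, and put $k=|T|$. The costs are as follows.

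| | $T$ | $Q$ | red | blue | other |
|---|---|---|---|---|---|
| first stage | 0 | 1 | 2 | 2 | 2 |
| $S_1$ | 3 | 1 | 0 | 2 | 2 |
| $S_2$ | 3 | 1 | 2 | 0 | 2 |

Finally, attach pendant edges that cost one under a single scenario and zero otherwise, so that the minimum spanning trees under $S_1$ and $S_2$ have the same cost $\mu$. These edges belong to every spanning tree, and we ignore them below. Let $\mu^1$ be the minimum first stage cost of a spanning tree. Then $C_{Dist}(X)\ge\mu^1+\mu$. Equality holds exactly when $C^1(X)=\mu^1$ and, for each scenario, $\Phi^k_X$ contains a minimum spanning tree under that scenario.

The trees $X$ with $C^1(X)=\mu^1$ consist of $T$ and one edge of $Q$ for each occurrence. A minimum spanning tree $Y$ under either scenario avoids $T$. Hence $Y\in\Phi^k_X$ if and only if $X\cap Q\subseteq Y$. By the greedy algorithm, such a tree $Y$ exists under $S_1$ if and only if $X\cap Q$ is acyclic after the red edges are contracted. The same holds for $S_2$ and the blue edges.

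After contracting the red edges, the only cycles in $Q$ are the pairs made of the *false* edge of an occurrence and the *true* edge of the cyclically next occurrence in its column. So the first condition says that all occurrences of each variable receive the same value. After contracting the blue edges, the only cycles in $Q$ are the triples of falsifying edges. So the second condition says that every clause is satisfied. Thus $OPT_{Dist}=\mu^1+\mu$ if and only if the formula is satisfiable.

All values of $C_{Dist}$ are integers smaller than $6n$, so an FPTAS would solve these instances exactly in polynomial time. □

For an unbounded number of scenarios, a short reduction in the spirit of [10, 11] suffices.

**Theorem 5.** *Fix $k\ge1$. If $K$ is a part of the input, then deciding whether $OPT_{Dist}=0$ is NP-hard in series-parallel graphs. Hence $k$-DIST-RR ST is not approximable within any factor in this case, unless P=NP.*

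*Proof.* Take a 3-SAT formula as above in which some variable occurs with both signs. The graph is a series composition of bundles of parallel edges. Each clause has a bundle of three edges, one for each of its literals, with first stage cost zero. There are also $k-1$ bundles of two edges. In each of them, one edge has first stage cost zero and cost one under all scenarios, while the other has first stage cost one and cost zero under all scenarios. For each pair of contradictory occurrences of literals, create a scenario under which their two edges cost one and all other literal edges cost zero.

A tree of first stage cost zero selects one literal from each clause. To reach cost zero under a scenario, it must spend $k-1$ exchanges on the additional bundles, so it can replace at most one literal edge. Hence $C_{Dist}(X)=0$ if and only if no two selected literals are contradictory. Such a selection exists exactly when the formula is satisfiable. □
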